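# Inferring Unambiguous and Weighted Linear Languages up to a Given Length in Subexponential Time from Queries without Structural Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a constructive method for inferring a weighted linear grammar over any field, and in particular an unambiguous linear language, from queries on plain strings. We first prove a representation theorem. Consider the quotients of the target by a prefix and a suffix of length $\ell$. On non-null strings they are spanned by the quotients whose prefix or suffix lies in a set of polynomial size, and this set can be chosen greedily. The inference problem thereby reduces to polynomially many problems on strings that are shorter by $\ell$. Given a bound $m$, our deterministic algorithm asks membership and equivalence queries about strings of length at most $m$, accepts arbitrary counterexamples, and outputs a weighted linear grammar that agrees with the target on all such strings. It uses $(kmn)^{O(\sqrt m)}$ queries and field operations, where $k$ is the size of the alphabet and $n$ is the number of variables of the target in normal form. It needs no brackets, no center marker and no determinism. The bound is not polynomial, and the output may be much larger than the target.

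## 1. Introduction

Takada (1987) showed that one fixed linear grammar generates every linear language under a suitable regular control set. He used this to identify linear languages in polynomial time from a representative sample and membership queries. The sample and the queries carry *structural information*, namely brackets that display the derivation. An informant who only judges sentences cannot supply these. A plain string of length $m$ has $2^{m-1}$ derivations in the fixed grammar, and the learner is not told which of them the target uses.

Structural information has been removed for several subclasses. In an even linear grammar the shape of a derivation is determined by the string (Takada, 1988). De la Higuera and Oncina (2002) and Tajima, Kotani and Terada (2005) treat other restricted linear grammars, and Clark (2010) treats grammars whose variables generate mutually substitutable strings. Unambiguous and weighted *right*-linear grammars are multiplicity automata, which are learnable in polynomial time (Bergadano and Varricchio, 1996; Beimel et al., 2000). For weighted context-free grammars, Bailly et al. (2013) formulate the missing structure as a low-rank completion problem and solve a relaxation of it. With unrestricted ambiguity and yes/no answers, even right-linear grammars are not polynomially predictable under cryptographic assumptions (Angluin and Kharitonov, 1995).

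For the whole class of unambiguous linear languages, the published methods known to us are exponential in the worst case. An enumeration of grammars is exponential in the size of the grammar. A multiplicity automaton for the strings of length at most $m$ needs about $k^{m/2}$ states already for the palindromes over $k$ symbols.

In this paper we give a subexponential method for the whole class, and for all weighted linear grammars. Suppose that the target has $n$ variables in normal form. From membership and equivalence queries about plain strings of length at most $m$, Algorithm XID (section 4.2) identifies the target on those strings with $(kmn)^{O(\sqrt m)}$ queries and field operations (Theorems 5.4–5.6). If the alphabet is fixed and a bound on $n$ polynomial in $m$ is known, the cost is $2^{O(\sqrt{m\log m})}$. The counterexamples may be chosen by an adversary. The place where a derivation ends need not be marked, and it may vary from one derivation to another.

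The method rests on Theorem 3.3. Every derivation finishes either the left end block or the right end block of a string first. An oracle reports only the sum of these two contributions, and they may cancel. We show that, in spite of this, a greedy choice of polynomially many left and right end blocks accounts for all the others. The number chosen is polynomial in the block length, although the number of blocks is exponential in it.

Two of our tools come from earlier work. The tables and the use of rank as a measure of progress follow Angluin (1987) and Beimel et al. (2000). Lemma 3.2 treats the symbols read at one end as indeterminates and does linear algebra over a larger field. Harju and Karhumäki (1991) and Worrell (2013) used that idea to test the equivalence of multitape automata.

We do not reach polynomial time, and we claim nothing about strings longer than $m$. The conjectures are weighted linear grammars even when the target is an ordinary unambiguous grammar. The bound improves on both exponential methods when $\log n$ is small compared with $m$ and the size of the grammar is large compared with $\sqrt m$, up to logarithmic factors.

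## 2. Preliminaries

Let $\Sigma$ be an alphabet of $k\ge 2$ symbols, let $\lambda$ be the null string, and let $K$ be a field. We write $\Sigma^+$ for the set of non-null strings.

A *weighted linear grammar* over $K$ is a tuple $G=\langle N,\Sigma,\Pi,S,\omega\rangle$. Here $N$ is a finite set of variables and $S\in N$ is the start symbol. The set $\Pi$ consists of finitely many productions

$$A\to uBv\quad(uv\ne\lambda)\qquad\text{or}\qquad A\to u,$$

where $A,B\in N$ and $u,v\in\Sigma^*$. The map $\omega:\Pi\to K$ assigns the weights. The weight of a derivation, complete or not, is the product of the weights of its steps. We write $f_A(w)$ for the sum of the weights of the derivations of $w$ from $A$. This sum is finite. The *series* of $G$ is $f_G=f_S$.

The grammar is in *normal form* if each production has one of the forms

$$A\to aB,\qquad A\to Ba,\qquad A\to a,\qquad A\to\lambda\qquad(a\in\Sigma).$$

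**Proposition 2.1.** For every weighted linear grammar $G$ there is a normal form grammar with the same series. Its number of variables is at most $|N|$ plus the number of occurrences of terminal symbols in $\Pi$.

*Proof.* Replace each production that emits two or more symbols by a chain of productions, through new variables, that emit one symbol each. Give the old weight to the first production of the chain and weight 1 to the others. The complete derivations of the two grammars correspond one to one, with equal weights. ∎

There are three cases of particular interest.

1. If the grammar is unambiguous and all weights are $1\in GF(2)$, then $f_G$ is the characteristic function of its language.
2. If the grammar is arbitrary and all weights are $1\in\mathbb Q$, then $f_G(w)$ is the number of derivations of $w$.
3. If the grammar is stochastic, then $f_G(w)$ is the probability of $w$.

DEFINITION. A *teacher for $f$ up to length $m$* answers two kinds of queries. A *membership query* is a string $w$ with $|w|\le m$, and its answer is $f(w)$. An *equivalence query* is a weighted linear grammar $H$. Its answer is "yes" if $f_H(w)=f(w)$ whenever $|w|\le m$. Otherwise its answer is a *counterexample*, which may be any $w$ with $|w|\le m$ and $f_H(w)\neq f(w)$.

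In case 1, membership queries are the usual yes/no queries, and $H$ stands for the language $\{w\mid f_H(w)=1\}$.

From now on $G$ is a normal form grammar with $n$ variables, and $f=f_G$.

## 3. Representation Theorem for Weighted Linear Grammars

In this section we show that polynomially many left and right end blocks determine the behavior of $f$ on all end blocks. We begin by classifying derivations according to the end that they finish first.

For $A\in N$ and $u,v\in\Sigma^*$, let $\alpha_A(u,v)$ be the total weight of the derivations $S\Rightarrow^* uAv$ whose last step has the form $B\to aA$. Let $\beta_A(u,v)$ be the total weight of those whose last step has the form $B\to Aa$.

**Lemma 3.1.** For all $u,z,v\in\Sigma^+$,

$$f(uzv)=\sum_{A\in N}\ \sum_{\substack{v=v_1v_2\\ v_1\neq\lambda}}\alpha_A(u,v_2)\,f_A(zv_1)\;+\;\sum_{A\in N}\ \sum_{\substack{u=u_1u_2\\ u_2\neq\lambda}}\beta_A(u_1,v)\,f_A(u_2z).$$

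*Proof.* Consider the sentential forms $u'Av'$ in a derivation of $uzv$. Each step but the last increases exactly one of $|u'|$ and $|v'|$ by one. The last step emits at most one symbol and $z\ne\lambda$, so the last such form has $|u'|+|v'|\ge|u|+|v|$. Hence there is a first form with $u'=u$ or $v'=v$, and exactly one of these equalities holds there.

If $u'=u$, then the preceding step emitted on the left, $v'$ is a proper suffix $v_2$ of $v=v_1v_2$, and the remaining steps derive $zv_1$ from $A$. Conversely, a derivation counted by $\alpha_A(u,v_2)$, followed by a derivation of $zv_1$ from $A$, is a derivation of $uzv$ whose first such form is $uAv_2$. This gives the first sum. The case $v'=v$ gives the second sum in the same way. ∎

Fix an integer $\ell\ge1$. A *block* is a string in $\Sigma^\ell$, and a *context* is a pair $c=(p,q)$ of strings. For $z\in\Sigma^+$, let $M^c_z$ be the matrix with rows and columns indexed by blocks and with entries

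$$M^c_z(x,y)=f(p\,x\,z\,y\,q).$$

Let $\mathcal L_c$ be the $K$-linear span of all the matrices $M^c_z$. For the rest of this section the context $c$ is fixed, and

$$s_1=n(|q|+\ell),\qquad s_2=n(|p|+\ell),\qquad s=s_1+s_2 .$$

**Lemma 3.2.** There are $K$-linear spaces of matrices $\mathcal U$ and $\mathcal V$ with $\mathcal L_c\subseteq\mathcal U+\mathcal V$, a field $F\supseteq K$, and vectors $\mathbf a(x)\in F^{s_1}$ and $\mathbf b(y)\in F^{s_2}$ indexed by blocks, with the following properties.

1. For each block $y$, the columns $U(\cdot,y)$ with $U\in\mathcal U$ form a space of dimension at most $s_1$. For each block $x$, the rows $V(x,\cdot)$ with $V\in\mathcal V$ form a space of dimension at most $s_2$.
2. Let $\mathbf a(x)$ lie in the $F$-span of $\{\mathbf a(x')\mid x'\in X\}$. If $U\in\mathcal U$ vanishes on the rows in $X$, then it vanishes on row $x$.
3. Let $\mathbf b(y)$ lie in the $F$-span of $\{\mathbf b(y')\mid y'\in Y\}$. If $V\in\mathcal V$ vanishes on the columns in $Y$, then it vanishes on column $y$.

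*Proof.* Apply Lemma 3.1 with $u=px$ and $v=yq$. Its first sum has $s_1$ terms, indexed by the pairs $e=(A,j)$ with $j=|v_1|$. Put $d_e=\min(j,\ell)$. Write $y_{\le d}$ for the first $d$ symbols of $y$, and $y_{>d}$ for the remaining ones.

Since $q$ is fixed, $v_1$ is determined by $y_{\le d_e}$ and $v_2$ is determined by $y_{>d_e}$. Hence $\alpha_A(px,v_2)$ can be written as $a_e(x,y_{>d_e})$, where the function $a_e$ does not depend on $z$. Let $\mathcal U$ be the space of all matrices

$$U(x,y)=\sum_e a_e(x,y_{>d_e})\,g_e(y_{\le d_e}),\tag{1}$$

where the $g_e:\Sigma^{d_e}\to K$ are arbitrary functions. For every $z$, the first sum of Lemma 3.1 has this form, with $g_e(y_{\le d_e})=f_A(zv_1)$. By (1), the column $U(\cdot,y)$ is a combination of the $s_1$ fixed vectors $a_e(\cdot,y_{>d_e})$. This proves the first half of property 1.

Let $F$ be the field of rational functions over $K$ in commuting indeterminates $t_{i,a}$, for $1\le i\le\ell$ and $a\in\Sigma$. Define the polynomials

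$$\mathbf a_e(x)=\sum_{y_{d_e+1},\dots,y_\ell\in\Sigma}a_e(x,y_{d_e+1}\cdots y_\ell)\prod_{i>d_e}t_{i,y_i},
\qquad
\mathbf g_e=\sum_{y_1,\dots,y_{d_e}\in\Sigma}g_e(y_1\cdots y_{d_e})\prod_{i\le d_e}t_{i,y_i},$$

and let $\mathbf a(x)=(\mathbf a_e(x))_e$. Multiplying out and using (1), we get

$$\sum_e\mathbf a_e(x)\,\mathbf g_e=\sum_{y\in\Sigma^\ell}U(x,y)\prod_{i=1}^{\ell}t_{i,y_i}.$$

Distinct blocks $y$ give distinct monomials. Thus row $x$ of $U$ vanishes if and only if $\sum_e\mathbf a_e(x)\mathbf g_e=0$. For fixed $U$ this is an $F$-linear condition on $\mathbf a(x)$, and property 2 follows.

The second sum of Lemma 3.1 has $s_2$ terms. In each of them $\beta_A(u_1,yq)$ depends only on $y$ and a prefix of $x$, and $f_A(u_2z)$ depends only on $z$ and the complementary suffix of $x$. The same construction, with left and right exchanged, gives $\mathcal V$ and $\mathbf b$, the second half of property 1, and property 3.

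Each $M^c_z$ lies in the linear space $\mathcal U+\mathcal V$, and therefore so does all of $\mathcal L_c$. ∎

The spaces $\mathcal U$ and $\mathcal V$ are used only in the analysis. The learner never splits a matrix into its two parts.

DEFINITION. Let $P$ be a set of pairs of blocks. The *cross* of $P$ is

$$\operatorname{Cr}(P)=\{(x,y)\in\Sigma^\ell\times\Sigma^\ell\mid x=x'\text{ or }y=y'\text{ for some }(x',y')\in P\}.$$

A sequence $(x_1,y_1),\dots,(x_T,y_T)$ of pairs of blocks is *escaping* for $c$ if, for each $t$, some $M_t\in\mathcal L_c$ vanishes on the cross of the first $t-1$ pairs and satisfies $M_t(x_t,y_t)\ne0$.

**Theorem 3.3.** Every escaping sequence for $c$ has length at most $s^3$.

*Proof.* Let

$$\rho_t=\dim_F\operatorname{span}\{\mathbf a(x_1),\dots,\mathbf a(x_t)\}+\dim_F\operatorname{span}\{\mathbf b(y_1),\dots,\mathbf b(y_t)\},$$

with $\rho_0=0$. Call $t$ a *jump* if $\rho_t>\rho_{t-1}$. There are at most $s$ jumps. The other indices form at most $s+1$ intervals. We claim that each such interval $R=\{t_0+1,\dots,t_1\}$ has at most $2s_1s_2$ elements.

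Choose $X\subseteq\{x_1,\dots,x_{t_0}\}$ with $|X|\le s_1$ whose vectors $\mathbf a(x)$ span $\mathbf a(x_1),\dots,\mathbf a(x_{t_0})$. Likewise choose $Y\subseteq\{y_1,\dots,y_{t_0}\}$ with $|Y|\le s_2$ whose vectors $\mathbf b(y)$ span $\mathbf b(y_1),\dots,\mathbf b(y_{t_0})$. Since $R$ contains no jump, these two families also span $\mathbf a(x_t)$ and $\mathbf b(y_t)$, respectively, for every $t\in R$.

For $t\in R$, write $M_t=U_t+V_t$ with $U_t\in\mathcal U$ and $V_t\in\mathcal V$. Let $\Theta_t$ be the list consisting of the rows of $V_t$ in $X$ and the columns of $U_t$ in $Y$. By property 1 of Lemma 3.2, all the $\Theta_t$ lie in one $K$-linear space of dimension at most

$$|X|s_2+|Y|s_1\le2s_1s_2 .$$

Suppose that $|R|>2s_1s_2$. Then $\sum_{t\in R}\mu_t\Theta_t=0$ for some $\mu_t\in K$, not all zero. Put

$$U=\sum_{t\in R}\mu_tU_t,\qquad V=\sum_{t\in R}\mu_tV_t,\qquad M=U+V=\sum_{t\in R}\mu_tM_t .$$

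By the choice of the $\mu_t$, the matrix $V$ vanishes on the rows in $X$, and $U$ vanishes on the columns in $Y$. The matrix $M$ vanishes on both, because each $M_t$ with $t>t_0$ does. Hence $U=M-V$ vanishes on the rows in $X$, and $V=M-U$ vanishes on the columns in $Y$. By properties 2 and 3, for every $t\in R$, the matrix $U$ vanishes on row $x_t$ and $V$ vanishes on column $y_t$. Therefore $M(x_t,y_t)=0$ for every $t\in R$.

Now let $t$ be the least index with $\mu_t\neq0$. Every $M_{t'}$ with $t'>t$ vanishes at $(x_t,y_t)$. So $M(x_t,y_t)=\mu_tM_t(x_t,y_t)\ne0$, a contradiction. This proves the claim.

Finally, $2s_1s_2\le s^2/2$ and $s\ge2$, so the sequence has length at most $s+(s+1)s^2/2\le s^3$. ∎

**Theorem 3.4.** There are a set $P$ of at most $s^3$ pairs of blocks and coefficients $\gamma(x,y;x',y')\in K$ such that, for all blocks $x,y$ and all $z\in\Sigma^+$,

$$f(pxzyq)=\sum_{(x',y')\in\operatorname{Cr}(P)}\gamma(x,y;x',y')\,f(px'zy'q).\tag{2}$$

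*Proof.* Let $P$ be the set of pairs in an escaping sequence that cannot be extended. Then the only matrix of $\mathcal L_c$ that vanishes on $\operatorname{Cr}(P)$ is zero. Hence, on $\mathcal L_c$, evaluation at $(x,y)$ is a linear combination of the evaluations at the points of $\operatorname{Cr}(P)$. ∎

In each term on the right of (2), either $x'$ or $y'$ is one of at most $s^3$ fixed blocks and can be absorbed into the context. So the problem for $(p,q)$ reduces to at most $2s^3$ problems for longer contexts. For every context, $s$ is computed from the original grammar $G$. The bound therefore does not compound when the reduction is repeated.

## 4. Inference of Linear Languages

In this section we turn the reduction into an algorithm. The block length $\ell$ is a parameter, to be chosen in section 5.

### 4.1 Tables and conjectures

The algorithm keeps the set $W$ of counterexamples received so far and a finite set $\mathcal C$ of contexts that contains $c_0=(\lambda,\lambda)$. For each $c=(p,q)\in\mathcal C$ it keeps a set $P_c$ of pairs of blocks, called *pivots*. Whenever $(x,y)\in P_c$, the *successors* $(px,q)$ and $(p,yq)$ also belong to $\mathcal C$.

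If $|w|\ge|pq|+2\ell$, let $w_c$ be the string obtained from $w$ by deleting its first $|p|+\ell$ symbols and its last $|q|+\ell$ symbols. The *tests* of $c$ are

$$Z_c=\{w_c\mid w\in W,\ |w|\ge|pq|+3\ell\}.$$

Each test has length at least $\ell$. The *test vector* of a pair of blocks is

$$r_c(x,y)=\bigl(f(pxzyq)\bigr)_{z\in Z_c}.$$

It is found by membership queries on strings of length at most $m$.

DEFINITION. A context $c\in\mathcal C$ is *closed* if every test vector $r_c(x,y)$ lies in the span of $\{r_c(x',y')\mid(x',y')\in\operatorname{Cr}(P_c)\}$. A context without tests is closed.

Suppose that all contexts are closed. Choose coefficients such that, for every $c=(p,q)\in\mathcal C$, all blocks $x,y$ and every $z\in Z_c$,

$$f(pxzyq)=\sum_{(x',y')\in\operatorname{Cr}(P_c)}\gamma_c(x,y;x',y')\,f(px'zy'q).\tag{3}$$

The *conjecture* $H$ has a start symbol $S_H$, and a variable $[c,x,y]$ for each $c=(p,q)\in\mathcal C$ and each pair of blocks $x,y$. The variable $[c,x,y]$ is intended to give $z$ the weight $f(pxzyq)$. The productions are as follows.

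1. $S_H\to w$, with weight $f(w)$, for $|w|<2\ell$ and $|w|\le m$.
2. $S_H\to x\,[c_0,x,y]\,y$, with weight 1, for all blocks $x,y$.
3. $[c,x,y]\to z$, with weight $f(pxzyq)$, for $|z|<\ell$ and $|pxzyq|\le m$.
4. For each $(x',y')\in\operatorname{Cr}(P_c)$ and each block $u$, one production with weight $\gamma_c(x,y;x',y')$. If $x'$ is the first component of a pivot of $c$, the production is
$$[c,x,y]\to u\,[(px',q),u,y'].$$
Otherwise $y'$ is the second component of a pivot of $c$, and the production is
$$[c,x,y]\to[(p,y'q),x',u]\,u.$$

Clearly $H$ is a weighted linear grammar.

### 4.2 Inference Algorithm XID

```
Algorithm XID
  input:   integers m and l (the block length), and a teacher for f
           up to length m.
  output:  a weighted linear grammar H with f_H(w) = f(w) for |w| <= m.
  procedure:
  begin
    /* initialization */
    W := {} ;  C := {c_0} ;  P_{c_0} := {} ;

    /* MAIN LOOP */
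    repeat
      /* close all contexts */
      while some c = (p,q) in C is not closed do
        begin
          choose any (x,y) such that r_c(x,y) is not in the span
            of the test vectors of Cr(P_c) ;
          add (x,y) to P_c ;
          add (px,q) and (p,yq) to C, each with no pivots,
            unless it is already there
        end ;
      compute coefficients satisfying (3) and construct H ;
      ask the equivalence query H ;
      if the answer is a counterexample w then add w to W
    until the answer is "yes" ;
    output H
  end.
```

**Example.** Let $\Sigma=\{a,b,c',d'\}$, let $u^R$ denote the reversal of $u$, and let $L=L_1\cup L_2$, where

$$L_1=\{v\,c'\,uu^R\mid u,v\in\{a,b\}^*\},\qquad L_2=\{uu^R\,d'\,v\mid u,v\in\{a,b\}^*\}.$$

The language $L$ is generated by an unambiguous linear grammar. Let $f$, $f_1$, $f_2$ be the characteristic functions of $L$, $L_1$, $L_2$. We look at the context $c_0$ and at blocks in $\{a,b\}^\ell$.

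For such blocks, $f(x\,c'y^R\,y')=1$ if and only if $y'=y$, and $f(x'\,x^Rd'\,y)=1$ if and only if $x'=x$. So the functions $z\mapsto f(xzy)$ span a space of dimension at least $2^\ell$. Moreover, no spanning family among them uses fewer than $2^\ell$ left blocks, or fewer than $2^\ell$ right blocks.

On the other hand, $f(xzy)=f_1(zy)+f_2(xz)$. For any one pivot $(x_0,y_0)$ over $\{a,b\}$, it follows that

$$f(xzy)=f(x_0zy)+f(xzy_0)-f(x_0zy_0).$$

With this choice of coefficients, and for $x\neq x_0$ and $y\ne y_0$, the productions of type 4 with nonzero weight are

$$[c_0,x,y]\to u\,[(x_0,\lambda),u,y],\qquad [c_0,x,y]\to[(\lambda,y_0),x,u]\,u,\qquad [c_0,x,y]\to u\,[(x_0,\lambda),u,y_0],$$

with weights $1$, $1$ and $-1$, as long as $x$ is not itself the first component of a pivot. Thus a single cross accounts for all $4^\ell$ of these pairs.

## 5. Correctness and Effectiveness for XID

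We now prove that XID halts with a correct grammar, and we bound its cost. Throughout, put

$$\Gamma=2\,(2m^3n^3)^{m/\ell}.$$

**Lemma 5.1.** In any run of XID, each context receives at most $(mn)^3$ pivots, and $|\mathcal C|\le\Gamma$.

*Proof.* Suppose that $(x,y)$ is about to be added to $P_c$, where $c=(p,q)$. Then $r_c(x,y)$ is outside the span of the test vectors of $\operatorname{Cr}(P_c)$. So there is a linear functional $(\mu_z)_{z\in Z_c}$ that vanishes on those vectors but not on $r_c(x,y)$. The matrix $\sum_{z\in Z_c}\mu_zM^c_z$ belongs to $\mathcal L_c$, vanishes on $\operatorname{Cr}(P_c)$, and is nonzero at $(x,y)$.

Hence the pivots of $c$, in the order in which they are added during the whole run, form an escaping sequence. This holds although $Z_c$ grows, because $\mathcal L_c$ does not depend on $Z_c$.

A context receives a pivot only if it has a test, and then $|pq|+3\ell\le m$. Therefore $s=n(|pq|+2\ell)\le mn$, and Theorem 3.3 gives the first assertion.

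Each context has at most $2m^3n^3$ successors. Each context other than $c_0$ is a successor of a context whose total length is smaller by $\ell$. So at most $(2m^3n^3)^d$ contexts have total length $d\ell$. Only the values $d\le m/\ell$ occur, and summing over them gives $|\mathcal C|\le\Gamma$. ∎

In particular, the inner loop of XID always terminates.

**Lemma 5.2.** Let $H$ be a conjecture and let $|w|\le m$. Suppose that, for every $c=(p,q)\in\mathcal C$ with $|w|\ge|pq|+3\ell$, equation (3) holds with $z=w_c$ for all blocks $x,y$. Then $f_H(w)=f(w)$.

*Proof.* If $|w|<2\ell$, only a production of type 1 can derive $w$, and the assertion holds. Let $|w|\ge2\ell$. We show that, for every $c=(p,q)\in\mathcal C$ with $|w|\ge|pq|+2\ell$ and all blocks $x,y$,

$$f_{[c,x,y]}(w_c)=f(p\,x\,w_c\,y\,q).\tag{4}$$

We use induction on $|w_c|$.

If $|w_c|<\ell$, no production of type 4 applies. Since $|pxw_cyq|=|w|\le m$, the production $[c,x,y]\to w_c$ of type 3 is present, and (4) holds.

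If $|w_c|\ge\ell$, no production of type 3 applies. Fix $(x',y')\in\operatorname{Cr}(P_c)$. Exactly one of the productions of type 4 that belong to this pair can begin a derivation of $w_c$.

- Suppose that $x'$ is the first component of a pivot, and put $\hat c=(px',q)$. Then $w_c=u\,w_{\hat c}$ for a unique block $u$. By induction, $[\hat c,u,y']$ gives $w_{\hat c}$ the weight $f(px'\,u\,w_{\hat c}\,y'q)=f(px'w_cy'q)$.
- Otherwise put $\hat c=(p,y'q)$. Then $w_c=w_{\hat c}\,u$ for a unique block $u$. By induction, $[\hat c,x',u]$ gives $w_{\hat c}$ the weight $f(px'\,w_{\hat c}\,u\,y'q)=f(px'w_cy'q)$.

Summing over the cross gives

$$f_{[c,x,y]}(w_c)=\sum_{(x',y')\in\operatorname{Cr}(P_c)}\gamma_c(x,y;x',y')\,f(px'w_cy'q).$$

By hypothesis the right side equals $f(pxw_cyq)$. This proves (4).

Finally, write $w=x\,w_{c_0}\,y$. The only production of $S_H$ that can begin a derivation of $w$ is $S_H\to x[c_0,x,y]y$, so (4) for $c_0$ gives $f_H(w)=f(w)$. ∎

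**Lemma 5.3.** XID receives at most $\Gamma k^{2\ell}$ counterexamples.

*Proof.* For $c\in\mathcal C$, let $D_c$ be the span of the matrices $M^c_z$ with $z\in Z_c$. This space never shrinks, and its dimension is at most $k^{2\ell}$.

Let $w$ be a counterexample. By Lemma 5.2, for some $c\in\mathcal C$ with $|w|\ge|pq|+3\ell$, equation (3) fails at $z=w_c$. The equations (3) for $c$ are homogeneous linear conditions on the matrix $M^c_z$, and every matrix of $D_c$ satisfies them. Hence $M^c_{w_c}\notin D_c$, and adding $w$ to $W$ increases $\dim D_c$. The bound now follows from Lemma 5.1. ∎

**THEOREM 5.4.** Let $f$ be the series of a weighted linear grammar over any field, and let $m,\ell\ge1$. Given a teacher for $f$ up to length $m$, XID halts, whatever counterexamples the teacher chooses. It outputs a weighted linear grammar $H$ with $f_H(w)=f(w)$ for all $|w|\le m$.

*Proof.* By Proposition 2.1 we may assume that the target is in normal form. The inner loop terminates by Lemma 5.1, and the MAIN LOOP terminates by Lemma 5.3. The MAIN LOOP is left only on the answer "yes". ∎

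**THEOREM 5.5.** If the target is in normal form with $n$ variables, then XID asks at most $\Gamma k^{2\ell}+1$ equivalence queries and at most $3\Gamma^2k^{4\ell}$ distinct membership queries.

*Proof.* The first bound is Lemma 5.3. The productions of type 1 need at most $k^{2\ell}$ membership queries. For each of at most $\Gamma$ contexts and each of the $k^{2\ell}$ pairs of blocks, the test vector needs at most $|W|\le\Gamma k^{2\ell}$ queries, and the productions of type 3 need at most $k^\ell$. The total is at most

$$k^{2\ell}+\Gamma k^{2\ell}(\Gamma k^{2\ell}+k^\ell)\le3\Gamma^2k^{4\ell}.\qquad∎$$

**THEOREM 5.6.** Let the target be a normal form grammar with $n$ variables over any field, and let the teacher answer up to length $m$.

1. With $\ell=\lceil\sqrt m\,\rceil$, XID uses $(kmn)^{O(\sqrt m)}$ queries, field operations and other elementary steps. It need not know $n$.
2. If $n$ is known, and $\ell=\bigl\lceil\sqrt{m\log(2mn)/\log k}\,\bigr\rceil$, the bound becomes
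$$k^{O(1)}\exp\Bigl(O\bigl(\sqrt{m\,\log k\,\log(2mn)}\bigr)\Bigr).$$
An upper bound on $n$ may be used in place of $n$.

Over a fixed finite field these are bounds on the running time. Over $\mathbb Q$ the running time has an additional factor polynomial in the largest bit length of an answer to a membership query.

*Proof.* Testing whether a context is closed, choosing a pivot and computing the coefficients in (3) are all done by Gaussian elimination. Each matrix involved has $k^{2\ell}$ rows and at most $\Gamma k^{2\ell}$ columns, and its entries are answers to membership queries. Each context has at most $k^{2\ell}$ pivots, and $H$ has $O(\Gamma k^{5\ell})$ productions. By Lemmas 5.1 and 5.3, the total cost is therefore polynomial in $\Gamma$, $k^\ell$ and $m$. Over $\mathbb Q$, Gaussian elimination can be carried out with numbers of polynomially bounded bit length.

For the first choice of $\ell$, we have $k^\ell\le k^{\sqrt m+1}$ and $\Gamma\le2(2m^3n^3)^{\sqrt m}$. For the second choice, put $E=\sqrt{m\log k\,\log(2mn)}$, with natural logarithms. Then $k^\ell\le k\,e^{E}$, $\Gamma\le2e^{3E}$ and $\log m=O(E)$. ∎

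**Corollary 5.7.** Let $L$ be generated by an unambiguous normal form linear grammar with $n$ variables.

1. The set $\{w\in L\mid|w|\le m\}$ is identified exactly in time $(kmn)^{O(\sqrt m)}$ from yes/no membership queries and equivalence queries up to length $m$. The conjectures are weighted linear grammars over $GF(2)$.
2. Under any distribution on the strings of length at most $m$, the language $L$ is learned to error $\varepsilon$ with confidence $1-\delta$ from labeled random examples and membership queries. The time is $(kmn)^{O(\sqrt m)}$ times a polynomial in $1/\varepsilon$ and $\log(1/\delta)$.

*Proof.* For part 1, give every production the weight $1\in GF(2)$ and apply Theorems 5.4 and 5.6.

For part 2 we use the simulation of Angluin (1988). Replace the $i$-th equivalence query by a test on $\lceil\varepsilon^{-1}(\ln(1/\delta)+i\ln2)\rceil$ fresh examples. Return a misclassified example as the counterexample, and accept if there is none. A conjecture with error greater than $\varepsilon$ passes the $i$-th test with probability at most $\delta2^{-i}$, and these probabilities sum to at most $\delta$. The value $f_H(w)$ is computed by dynamic programming over the substrings of $w$, in time polynomial in $|w|$ and the size of $H$. ∎
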